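# Exact Worst-Case Final Iteration Error Under Noise-Dependent Switching: Smooth Lyapunov Function Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of Q-learning obeys a linear switching recursion whose mode depends on the past noise. This dependence blocks the propagation of the autocorrelation matrix. We determine the worst-case mean-square error of the final iterate for every finite family of modes, where the worst case is over all causal switching and all martingale-difference noise with a given second-moment bound. At every finite time, this error equals the value of a minimization over smooth convex Lyapunov functions. For exponentially stable families, we obtain exact asymptotic constants for small constant step-sizes and for the best deterministic step-size schedules, with or without a known sample budget. Without a budget, harmonic schedules cannot be beaten.

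We then fix a contractive discounted family whose undiscounted limit is not exponentially stable, and let the horizon $H$ grow. The optimal constant has order $H^2$ if and only if the undiscounted modes share a convex Lyapunov function, homogeneous of degree two, with Lipschitz gradient. It has order $H^3$ for the Q-learning modes of every Markov decision process with at least two actions. Two modes suffice to produce each exponent $3-2/q$, $q=2,3,\ldots$.

**Index Terms.** Reinforcement learning, Q-learning, switching system, converse Lyapunov theorem, step-size.

## I. Introduction

Q-learning [1] is a basic algorithm of reinforcement learning (RL), and its finite-time behavior has been studied extensively [2]–[5]. One line of work models its error as a stochastic switching system [6], [7]. In [7], Lee bounds the final iterate by propagating the autocorrelation matrix of a linear lower comparison system. That calculation fails for the upper comparison system, whose mode is correlated with its state. The difficulty is bypassed in [7] at the price of a loose bound, and the approach is proposed there as a template for other RL algorithms.

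This leaves two questions. What replaces the autocorrelation recursion when the switching depends on the noise? What is the best bound that the template can deliver?

We answer both for the recursion
$$x_{k+1}=x_k+\alpha_k(M_kx_k+w_k).\tag{1}$$
Here $M_k$ is chosen causally from a polytope of matrices, and $w_k$ is a martingale difference with $\mathbb E[w_k^Tw_k]\le1$. Let $\mathcal E_k$ be the worst-case value of $\mathbb E\|x_k\|^2$.

The replacement is a backward propagation of smooth convex functions, and it loses nothing (Theorem 1). In continuous time, it assigns a smoothness constant $L(t)$ to each time $t$ before the end. Let $\mathcal L$ be the set of achievable profiles $L$. If the noise-free system is exponentially stable under arbitrary switching, then (Theorem 2)
$$\begin{aligned}
\lim_{T\to\infty}T\inf_{\alpha_0,\ldots,\alpha_{T-1}}\mathcal E_T&=\inf_{L\in\mathcal L}\Big(\int_0^\infty\sqrt{L(t)}\,dt\Big)^2=:\kappa,\\
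\inf_{(\alpha_k)}\limsup_{k\to\infty}k\,\mathcal E_k&=\inf_{\lambda>0,\,L\in\mathcal L}\frac1\lambda\int_0^\infty e^{\lambda t}L(t)\,dt=:\kappa_\infty .
\end{aligned}\tag{2}$$
Thus root-mean-square accuracy $\varepsilon$ requires $(\kappa+o(1))/\varepsilon^2$ iterations as $\varepsilon\to0$.

For a fixed contractive discounted family that loses exponential stability at $\gamma=1$, we also determine how $\kappa$ depends on $H=1/(1-\gamma)$. It has order $H^2\ell(H)$, where $\ell(H)$ is the least smoothness constant of an approximate common Lyapunov function of the undiscounted modes (Theorem 3). This factor lies between $1$ and $H$ up to constants. Both extremes occur, as do fractional powers (Theorems 4 and 5).

The results concern the final iterate, deterministic scalar step-sizes, and the worst case over switching and noise. A particular algorithm may do better than this worst case.

*Related Works.* Upper bounds for contractive stochastic approximation appear in [2] and [3]. The Moreau envelope in Lemma 3 is the idea of [3]. The sharp horizon exponent of tabular Q-learning is established in [4]; see also [5]. The works [8], [9] analyze Q-learning through the joint spectral radius of its modes, and [10], [11] study the bias caused by nonsmooth drift.

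Constructing a smooth function from a martingale inequality follows Pisier's renorming argument [12] and the Burkholder method. Both have been used to prove universality results in online learning [13], [14]. The seminorm in Lemma 8 is Barabanov's construction [15]. Harmonic step-sizes are classical [16], and [17] shows the value of a known budget for the final iterate in least squares. We know of no earlier exact error formula for general families under noise-dependent switching.

## II. Preliminaries

### A. Notation

The Euclidean and spectral norms are written $|\cdot|$. The error is measured in an arbitrary fixed norm $\|\cdot\|$ on $\mathbb R^n$, and the same symbol denotes its induced matrix norm. Positive constants $c,C$ depend only on the modes and the norm, and subscripts show any further dependence.

### B. Switching system

Let $\mathcal M$ be the convex hull of finitely many matrices, called the modes. The step-sizes $\alpha_k>0$ are deterministic.

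**Assumption 1.** The initial state is deterministic, with $\|x_0\|\le1$. For some filtration $(\mathcal F_k)$, the matrix $M_k\in\mathcal M$ is $\mathcal F_k$-measurable, $w_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[w_k|\mathcal F_k]=0$, and $\mathbb E|w_k|^2\le1$.

We define $\mathcal E_k$ as the supremum of $\mathbb E\|x_k\|^2$ under Assumption 1.

Let $\mathcal R_t$ be the set of finite products of matrices $e^{sM}$, with $M\in\mathcal M$ and $s\ge0$, whose durations $s$ sum to $t$. The function $\phi(t):=\sup_{\Phi\in\mathcal R_t}\|\Phi\|$ is submultiplicative.

**Assumption 2.** $\phi(t)\le Ke^{-\beta t}$ for some $K$ and $\beta>0$.

**Remark 1.** In the notation of [7], the modes of Q-learning are
$$D(\gamma P\Pi^\pi-I),\qquad \pi\text{ a deterministic policy}.\tag{3}$$
Here $D$ is the positive diagonal matrix of sampling probabilities, $P$ is the transition matrix, and $(\Pi^\pi Q)(s)=Q(s,\pi(s))$.

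The difference $\max_aQ(s,a)-\max_aQ^*(s,a)$ lies between two entries of $(Q-Q^*)(s,\cdot)$, so it is a convex combination of them. Hence $Q_k-Q^*$ itself satisfies (1); compare [8], [9]. Under the assumptions of [7], the noise has second moment at most $9H^2$. Therefore $(Q_k-Q^*)/(3H)$ satisfies Assumption 1 in the maximum norm.

### C. Definitions

For $L\ge0$, let $\mathcal V(L)$ be the set of functions $V\ge0$ such that $V(ax)=a^2V(x)$ for all real $a$, and both $V$ and $L|\cdot|^2-V$ are convex. Such a function has a $2L$-Lipschitz gradient and satisfies $V\le L|\cdot|^2$ and $|\nabla V|^2\le4LV$. If $x,u$ are square-integrable and $\mathbb E[u|x]=0$, Jensen's inequality for $L|\cdot|^2-V$ gives
$$\mathbb EV(x+u)\le\mathbb EV(x)+L\,\mathbb E|u|^2.\tag{4}$$

**Definition 1.** A profile $L:[0,\infty)\to(0,\infty)$ is *certified* for a seminorm $N$ if there are $V_t\in\mathcal V(L(t))$ with
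$$V_0\ge N^2,\qquad V_{t+s}(x)\ge V_t(e^{sM}x)\quad(s,t\ge0,\ M\in\mathcal M).\tag{5}$$
Unless stated otherwise, $N=\|\cdot\|$. The set $\mathcal L$ consists of the certified profiles that are Riemann integrable on bounded intervals.

For one mode and the Euclidean norm, $V_t(x)=|e^{tM}x|^2$ certifies $L(t)=|e^{tM}|^2$. This is the adjoint form of autocorrelation propagation.

## III. Exact Analysis of the Final Iterate

### A. Finite-time formula

**Theorem 1.** Fix $k\ge1$, the step-sizes and $x_0$. Over all switching and noise satisfying Assumption 1,
$$\sup\mathbb E\|x_k\|^2=\min\Big\{V_0(x_0)+\sum_{j=0}^{k-1}\alpha_j^2L_j\Big\}.$$
The minimum is over $L_j\ge0$, $V_{j+1}\in\mathcal V(L_j)$ and $V_0:\mathbb R^n\to\mathbb R$ such that $V_0(0)=0$ and
$$V_k\ge\|\cdot\|^2,\qquad V_j(x)\ge V_{j+1}(x+\alpha_jMx)\quad(0\le j<k,\ M\in\mathcal M).\tag{6}$$

*Proof.* Put $u_j=\alpha_jw_j$. For arbitrary square-integrable martingale differences, (4) and (6) give
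$$\mathbb E\|x_k\|^2\le V_0(x_0)+\sum_jL_j\mathbb E|u_j|^2.\tag{7}$$
This proves "$\le$".

For the converse, let $f(e)$ be the supremum of $\mathbb E\|x_k\|^2$ under the constraints $\mathbb E|w_j|^2\le e_j$. It is finite and nondecreasing. It is also concave, since two scenarios can be mixed by an $\mathcal F_0$-measurable coin. Let $\mu\ge0$ be a supergradient at $e=\mathbf 1$, and put $L_j=\mu_j/\alpha_j^2$. Define
$$V_{j+1}(x)=\sup\mathbb E\Big[\|x_k\|^2-\sum_{i\ge j}L_i|u_i|^2\Big],$$
where $x_{j+1}=x+u_j$, and the supremum is over all causal switching and square-integrable martingale differences. Set $V_0(x)=\sup_MV_1(x+\alpha_0Mx)$. Choosing zero noise gives (6), and
$$V_0(x_0)\le\sup_e\{f(e)-\mu^Te\}=f(\mathbf 1)-\sum_j\alpha_j^2L_j .$$

It remains to check that $V_{j+1}\in\mathcal V(L_j)$. Each $V_j$ is nonnegative and is a supremum of convex functions. Scaling the noise gives $V_j(ax)=a^2V_j(x)$ for $a\ne0$. Thus $V_j(0)\le V_0(0)\le V_0(x_0)<\infty$, which forces $V_j(0)=0$.

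Now toss a fair coin, choose a scenario for $x\pm z$ accordingly, and add $\pm z$ to its first noise term. By orthogonality, the extra cost is $L_j|z|^2$. Hence
$$\tfrac12\big(V_{j+1}(x+z)+V_{j+1}(x-z)\big)\le V_{j+1}(x)+L_j|z|^2.\tag{8}$$
Taking $x=0$ shows that $V_{j+1}$ is finite, and therefore continuous. Then (8) says that $L_j|\cdot|^2-V_{j+1}$ is convex. ∎

### B. Impulse tests

We call the time remaining until the end the *lag*. A *test* consists of deterministic lags $s_1\ge\cdots\ge s_J\ge s_{J+1}=0$, a filtration $(\mathcal G_i)_{i=0}^J$, and $\mathcal G_i$-measurable impulses $u_i$ and matrices $M^{(i)}\in\mathcal M$. The impulses are square-integrable, with $\mathbb E[u_i|\mathcal G_{i-1}]=0$. Zero impulses allow additional switching times.

Put $M(t)=M^{(i)}$ on $[s_{i+1},s_i)$, and let $\Phi'(t)=\Phi(t)M(t)$ with $\Phi(0)=I$. The output of the test is $y=\sum_i\Phi(s_i)u_i$. A profile is *valid on a set* $I$ if
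$$\mathbb EN(y)^2\le\sum_iL(s_i)\,\mathbb E|u_i|^2\tag{9}$$
for all tests whose nonzero impulses have lags in $I$. Increasing a profile preserves validity.

**Lemma 1.** A profile is certified if and only if it is valid on $[0,\infty)$.

*Proof.* Inequalities (4) and (5) telescope to (9). Conversely, let $V_t(x)$ be the supremum of $\mathbb EN(\Phi(t)x+y)^2-\sum_iL(s_i)\mathbb E|u_i|^2$ over tests with $s_1=t$. Validity gives $V_t(0)=0$. Prepending a stage with zero impulse gives (5).

Prepending an impulse $\pm z$ at lag $t$, followed by a test for $x\pm z$, gives (8) with constant $L(t)$. The two lists of lags are merged by inserting zero impulses. The rest is as in Theorem 1. ∎

**Lemma 2.**

1. Let $L_r$ be valid on disjoint sets $I_r$, and let $\omega_r>0$ with $\sum_r\omega_r\le1$. The profile equal to $L_r/\omega_r$ on $I_r$ is valid on their union.
2. Let all $L_r$ be valid on $I$, and let $\omega$ be a probability measure. If $1/L(t):=\int\omega(dr)/L_r(t)$ is defined and finite, then $L$ is valid on $I$.

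*Proof.* For 1), split the output according to the sets $I_r$ and use $(\sum a_r)^2\le\sum a_r^2/\omega_r$.

For 2), let $y_r$ be the output for the impulses $u_iL(s_i)/L_r(s_i)$ under the same switching. Then $y=\int y_r\,\omega(dr)$. By convexity,
$$\mathbb EN(y)^2\le\int\sum_i\frac{L(s_i)^2}{L_r(s_i)}\mathbb E|u_i|^2\,\omega(dr)=\sum_iL(s_i)\mathbb E|u_i|^2.\qquad∎$$

**Lemma 3.** Suppose $\phi(t)\le Ke^{-\beta t}$ with $\beta\ge0$. For every $\delta\in(0,1]$ there is $U\in\mathcal V(C/\delta)$ with $U\ge\|\cdot\|^2$ and $\nabla U(x)^TMx\le(\delta-2\beta)U(x)$ for all $M\in\mathcal M$. Here $C$ may depend on $K$ and $\beta$.

*Proof.* The norm $\nu(x)=\sup_{t\ge0,\,\Phi\in\mathcal R_t}e^{\beta t}\|\Phi x\|$ satisfies $\|x\|\le\nu(x)\le a|x|$ for some $a$, and $\nu(e^{sM}x)\le e^{-\beta s}\nu(x)$. Its Moreau envelope
$$U_0(x)=\min_y\{\nu(y)^2+R|x-y|^2\}$$
belongs to $\mathcal V(R)$.

At the minimizer $y$, the gradient $g=\nabla U_0(x)=2R(x-y)$ is a subgradient of $\nu^2$. Thus $g^TMy\le-2\beta\nu(y)^2$ and $R|x-y|\le a\nu(y)$. It follows that
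$$g^TMx\le-2\beta U_0+2(\beta+|M|)R|x-y|^2\le\big(-2\beta+2(\beta+|M|)a^2/R\big)U_0 .$$
Also $\nu(x)^2\le(1+a^2/R)U_0(x)$. Take $R$ to be a large multiple of $1/\delta$, and put $U=2U_0$. ∎

Under Assumptions 1 and 2, this function satisfies
$$\mathbb EU(x_{k+1})\le\big(1-(2\beta-\delta)\alpha_k+C_\delta\alpha_k^2\big)\mathbb EU(x_k)+C_\delta\alpha_k^2 .$$
Iterating with a small fixed $\delta$ gives two crude bounds:
$$\begin{aligned}
\limsup_k\mathcal E_k&\le C\alpha &&\text{for small constant }\alpha,\\
\mathcal E_k&\le C_\lambda/k&&\text{for }\alpha_k=1/(\lambda k+2),\ 0<\lambda<2\beta .
\end{aligned}\tag{10}$$

**Lemma 4.** Let Assumption 2 hold, and let $\lambda\ge0$ and $a<\infty$. Suppose that for every $\tau$, some Riemann integrable profile valid on $[0,\tau)$ has $\int_0^\tau e^{\lambda t}L\,dt\le a$. Then Assumption 2 holds with some $\beta>\lambda/2$, and $\inf_{\mathcal L}\int_0^\infty e^{\lambda t}L\,dt\le a$. The same passage from $\tau$ to $\infty$ holds for $\int\sqrt L\,dt$.

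*Proof.* Tests with one nonzero impulse give $\phi(t)^2\le CL(t)$. If $e^{\lambda t}\phi(t)^2\ge1$ for all $t$, then $a\ge\tau/C$ for all $\tau$, which is impossible. Submultiplicativity now gives $\beta>\lambda/2$.

By Lemma 3, functions $V_t=e^{-\lambda't}U$ certify a profile $C_\lambda e^{-\lambda't}$ with $\lambda'>\lambda$. By Lemmas 1 and 2, the profile equal to $L/(1-\epsilon)$ before $\tau$ and to $C_\lambda e^{-\lambda't}/\epsilon$ afterwards belongs to $\mathcal L$. For either integral, let $\tau\to\infty$ and then $\epsilon\to0$. ∎

### C. From step-sizes to profiles

For a final index $k$, the lag of step $j$ is $t_j=\alpha_{j+1}+\cdots+\alpha_{k-1}$.

We use the following *Euler estimate*. Consider consecutive steps of total length at most $\tau+2$, and put $v=\sum\alpha_j^2$. The product of the matrices $I+\alpha_jM_j$ is within $C_\tau v$ of the transition matrix of any $\mathcal M$-valued signal whose average over step $j$ is $M_j$. Indeed, corresponding factors differ by $O(\alpha_j^2)$, and all partial products are bounded.

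**Lemma 5.** Let Assumption 2 hold and let $L\in\mathcal L$. Suppose steps $j_0,\ldots,k-1$ have total length in $[\tau,\tau+1]$, and put $v=\sum_{j=j_0}^{k-1}\alpha_j^2$. Then
$$\sqrt{\mathcal E_k}\le\Big(\sum_{j=j_0}^{k-1}\alpha_j^2L(t_j)\Big)^{1/2}+(Ke^{-\beta\tau}+C_\tau v)\sqrt{\mathcal E_{j_0}}+C_\tau v .$$

*Proof.* Expand $x_k$ in terms of $x_{j_0}$ and the later noise, and replace each $I+\alpha_jM_j$ by $e^{\alpha_jM_j}$. The noise terms become a test with impulses $\alpha_jw_j$ at lags $t_j$. Apply (9), the Euler estimate and Minkowski's inequality. ∎

**Lemma 6.** For every $\tau$ there is $c_\tau>0$ such that $\mathcal E_k<c_\tau$ implies
$$\sum_{j<k}\alpha_j>\tau\qquad\text{and}\qquad\sum_{j:\,t_j\le\tau}\alpha_j^2\le\mathcal E_k/c_\tau .$$
This remains true if the noise is restricted to be i.i.d. $\mathcal N(0,I/n)$.

*Proof.* Use that noise and one fixed matrix $M$, and put $\eta=1/(2|M|+1)$. Let $\mathcal J$ consist of the $j$ with $t_j\le\tau$ and $\alpha_i\le\eta$ for all $j<i<k$. For $j\in\mathcal J$, the product of the later factors $I+\alpha_iM$ has least singular value at least $e^{-2|M|\tau}$. Therefore $\mathcal E_k\ge c'_\tau\sum_{j\in\mathcal J}\alpha_j^2$.

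If $\mathcal E_k<c'_\tau\eta^2$, backward induction shows that every step with $t_j\le\tau$ belongs to $\mathcal J$ and is smaller than $\eta$. If the total length were at most $\tau$, a unit initial state would give $\mathcal E_k\ge\|\mathbb Ex_k\|^2\ge c''_\tau$. ∎

The next lemma turns any successful schedule into a profile. For $h>0$, let *block* $i$ consist of the steps $j$ with $\alpha_0+\cdots+\alpha_{j-1}\in[(i-1)h,ih)$, and let $m_i$ be their number.

**Lemma 7.** For every $\tau\ge1$ there is $C_\tau$ with the following property. Suppose $h=\tau/B\le1/2$ with $B$ an integer, and $\mathcal E_k\le h^4/C_\tau$. Put $i=\lfloor h^{-1}\sum_{j<k}\alpha_j\rfloor$. Then there is a profile, valid on $[0,\tau)$ and equal to a constant $L_b$ on each cell $[bh,(b+1)h)$, such that
$$\sum_{b=0}^{B-1}\frac{h^2L_b}{m_{i-b-2}}\le(1+C_\tau\sqrt h)\,\mathcal E_k.\tag{11}$$

*Proof.* Apply Lemma 6 with $\tau+2$, and let $v$ be the sum of squared steps given there. We may assume $v\le h^4$. Let $J_b$ be block $i-b-2$. Its steps have lags in $[(b+1)h,(b+4)h]$ and total length at least $h-h^2$. Hence
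$$v_b:=\sum_{j\in J_b}\alpha_j^2\ge(1-h)^2h^2/m_{i-b-2}.$$
Apply Theorem 1 with $x_0=0$. Let $l_b$ be the smallest of its constants $L_j$ over $j\in J_b$, attained at $j_b$. Then $\sum_bl_bv_b\le\mathcal E_k$.

Take any test with lags below $\tau$, and extend $M(t)$ to larger lags by a fixed matrix. Let $U_b$ be the sum of the impulses in cell $b$, and put $e_b=\mathbb E|U_b|^2$. By orthogonality, $e_b$ is the total second moment of those impulses.

We imitate the test in (1), starting from zero. At step $j_b$, inject $\alpha_{j_b}w_{j_b}=U_b$ and reveal all stages of the test with lag at least $bh$. Use zero noise at the other steps. The injections are martingale differences, since $j_{b+1}<j_b$.

Let $M_j$ be the average of $M(t)$ over $[t_j,t_j+\alpha_j]$. This choice is causal, because $t_j\in[bh,(b+1)h)$ implies $j>j_b$. Thus (7) gives $\mathbb E\|x_k\|^2\le\sum_bl_be_b$.

To compare $x_k$ with $y$, write, with sums over the impulses in cell $b$,
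$$\Phi(t_{j_b})U_b-\sum_r\Phi(s_r)u_r=\int_{bh}^{t_{j_b}}\Phi(t)M(t)\sum_{r:\,s_r\le t}u_r\,dt .$$
The root-mean-square norm of this expression is at most $C_\tau h\sqrt{e_b}$. Together with the Euler estimate, this gives
$$\mathbb E\|y-x_k\|^2\le C_\tau h^2\Big(\sum_b\sqrt{e_b}\Big)^2\le C'_\tau h\sum_be_b .$$
Therefore $L_b=(1+\sqrt h)l_b+2C'_\tau\sqrt h$ is valid. Finally,
$$\sum_bL_bv_b\le(1+\sqrt h)\mathcal E_k+2C'_\tau\sqrt h\,v,$$
and $v\le\mathcal E_k/c_{\tau+2}$. The lower bound on $v_b$ now proves (11). ∎

### D. Optimal step-sizes

**Theorem 2.** Let Assumption 2 hold.

1. For constant step-sizes, $\displaystyle\lim_{\alpha\downarrow0}\frac1\alpha\limsup_{k\to\infty}\mathcal E_k=\inf_{L\in\mathcal L}\int_0^\infty L\,dt=:\kappa_{\rm c}$.
2. For a known budget, $\displaystyle\lim_{T\to\infty}T\inf_{\alpha_0,\ldots,\alpha_{T-1}}\mathcal E_T=\kappa$.
3. Over all infinite schedules, $\displaystyle\inf\limsup_{k\to\infty}k\mathcal E_k=\kappa_\infty$. The infimum is unchanged if only the schedules $\alpha_k=1/(\lambda k+2)$, $\lambda>0$, are allowed.

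*Proof.* **Upper bounds.** Fix $L\in\mathcal L$ for which the relevant integral is finite.

For 1), divide the bound of Lemma 5 by $\sqrt\alpha$ and use (10). Convergence of Riemann sums bounds the upper limit by $(\int_0^\tau L)^{1/2}+Ce^{-\beta\tau}$. Let $\tau\to\infty$.

For 2), divide $[0,\tau)$ into cells of length $h$. Let $L_b$ be the supremum of $L$ on cell $b$, and put $S=h\sum_b\sqrt{L_b}$. Fill cell $b$ with $\lfloor(1-\epsilon)Th\sqrt{L_b}/S\rfloor$ equal steps. Use the remaining steps, at least $\epsilon T$ of them, for an initial harmonic phase as in (10). Lemma 5 gives
$$\limsup_T\sqrt{T\mathcal E_T}\le S/\sqrt{1-\epsilon}+Ce^{-\beta\tau}/\sqrt\epsilon .$$
Let $h\to0$, $\tau\to\infty$ and $\epsilon\to0$, in that order.

For 3), Lemma 4 allows us to take $\beta>\lambda/2$. Use $\alpha_j=1/(\lambda j+2)$. In a final window of length $\tau+o(1)$, we have $j_0\sim ke^{-\lambda\tau}$ and $k\alpha_j=(1+o(1))e^{\lambda t_j}/\lambda$. By Lemma 5 and (10),
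$$\limsup_k\sqrt{k\mathcal E_k}\le\Big(\frac1\lambda\int_0^\tau e^{\lambda t}L\,dt\Big)^{1/2}+C_\lambda e^{(\lambda/2-\beta)\tau}.$$
Let $\tau\to\infty$.

**Lower bounds in 1) and 2).** The errors tend to zero, so Lemma 7 applies for each fixed $\tau$ and $h$. For constant steps, $m_i\le h/\alpha+1$. Thus (11) gives
$$\int_0^\tau L\,dt\le(1+\alpha/h)(1+C_\tau\sqrt h)\,\mathcal E_k/\alpha .$$
For $T$ arbitrary steps, $\sum_im_i\le T$. The Cauchy–Schwarz inequality gives
$$\Big(\int_0^\tau\sqrt L\,dt\Big)^2\le(1+C_\tau\sqrt h)\,T\mathcal E_T .$$
For each $\tau$ we may take $h$ arbitrarily small. Lemma 4 finishes both cases.

**Lower bound in 3).** Suppose $\mathcal E_k\le a/k$ for all large $k$. By Lemma 6, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Let $k(t)$ count the steps $j$ with $\alpha_0+\cdots+\alpha_{j-1}<t$.

For large $t$, the steps starting in $[t-2,t-1)$ have total length at least $1/2$. Their squares sum to $O(1/k(t))$ by Lemma 6. Their number is therefore at least a fixed positive fraction of $k(t)$. The same holds for $[t-1,t)$. Hence $k(t)/k(t-1)$ is bounded above and bounded away from $1$.

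Choose $T_r\to\infty$ such that $T_r^{-1}\log k(T_r)\to\lambda\in(0,\infty)$. Bounded shifts of $T_r$ give the same limit.

Fix $\tau$ and $h$. Put $k_i=k(ih)$ and $g_i=\log(k_i/k_{i-1})$, so that $g_i\ge m_i/k_i$. For all $i\ge i_0$, Lemma 7 at the final index $k_i$ yields a profile $L^{(i)}$ with
$$\sum_bh^2L_b^{(i)}\,\frac{\exp(g_i+\cdots+g_{i-b-1})}{g_{i-b-2}}\le(1+C_\tau\sqrt h)\,a.\tag{12}$$

Average (12) over $i_0\le i\le T_r/h$, and bound each arithmetic mean below by the geometric mean. For each fixed shift $p$, the average of $g_{i-p}$ tends to $\lambda h$ as $r\to\infty$. The geometric mean of the fraction in (12) therefore has lower limit at least $e^{\lambda(b+2)h}/(\lambda h)$.

The geometric mean $\bar L$ of the profiles dominates their harmonic mean, so it is valid by Lemma 2. For large $r$ we obtain
$$\frac1\lambda\int_0^\tau e^{\lambda t}\bar L\,dt\le(1+C_\tau\sqrt h)\,a .$$
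Since $\lambda$ does not depend on $\tau$ or $h$, Lemma 4 gives $\kappa_\infty\le a$. ∎

## IV. Dependence on the Horizon

We now consider modes $F_i+(1-\gamma)G_i$ with fixed matrices $F_i,G_i$, and put $H=1/(1-\gamma)$. The symbol $\asymp$ means equality up to constant factors as $\gamma\uparrow1$. These factors may depend on the fixed matrices and the norm.

**Assumption 3.** For some $d>0$, all $\gamma\in[0,1]$ and all $t\ge0$,
$$\|e^{t(F_i+(1-\gamma)G_i)}\|\le e^{-d(1-\gamma)t}.$$
The undiscounted family $\{F_i\}$ does not satisfy Assumption 2.

The bound extends to convex combinations by the Lie product formula. The modes (3) satisfy Assumption 3 in the maximum norm, with $d$ the least diagonal entry of $D$.

### A. Characterization by one Lyapunov function

Define
$$\ell(\tau)=\inf\big\{L:\ \exists V\in\mathcal V(L),\ V\ge\|\cdot\|^2,\ \nabla V(x)^TF_ix\le V(x)/\tau\ \ \forall x,i\big\}.$$
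Lemma 3 with $\beta=0$ gives $c\le\ell(\tau)\le C(1+\tau)$.

For the undiscounted family, the seminorms $N_t(x)=\sup_{\Phi\in\mathcal R_t}\|\Phi x\|$ decrease to a seminorm $N$, uniformly on bounded sets. This seminorm is nonzero, since otherwise Assumption 2 would hold. Letting $s\to\infty$ in $N_{t+s}(x)=\sup_{\Phi\in\mathcal R_t}N_s(\Phi x)$ gives
$$\sup_{\Phi\in\mathcal R_t}N(\Phi x)=N(x).\tag{13}$$

Let $\Lambda(\tau)$ and $\Lambda_N(\tau)$ be the least constant profiles valid on $[0,\tau)$ for the undiscounted family, with outputs measured in $\|\cdot\|$ and $N$, respectively. Neither seminorm increases along trajectories, so these constants are also valid on every interval $[j\tau,(j+1)\tau)$. In particular, Lemma 2 gives $\Lambda(j\tau)\le j\Lambda(\tau)$ for integers $j\ge1$.

**Lemma 8.** Under Assumption 3, $\Lambda_N(\tau)\le\Lambda(\tau)\le e\,\ell(\tau)\le C\Lambda_N(\tau)$ for all $\tau>0$.

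*Proof.* The first inequality holds because $N\le\|\cdot\|$. The second follows by taking $V_t=e^{t/\tau}V$.

For the third, use Lemma 2 with weights $1/((j+1)(j+2))$. It shows that $\Lambda_N(\tau)(2+t/\tau)^2$ is valid for $N$. Let $V_t$ certify this profile. By (5) and (13), $V_t\ge N^2$. Moreover, $V_t(e^{-tF_1}x)$ is monotone in $t$ and continuous in $x$, so $V_t(x)$ is measurable. Set
$$V=\frac1\tau\int_0^\infty e^{-t/\tau}V_t\,dt .$$
Then $V\in\mathcal V(10\Lambda_N(\tau))$, $V\ge N^2$, and $V(e^{sF_i}x)\le e^{s/\tau}V(x)$.

It remains to make $V$ positive definite. The subspace $Z=\ker N$ is invariant, and the family is exponentially stable on it. Apply Lemma 3 on $Z$, and let $U$ be the resulting function composed with the orthogonal projection onto $Z$. Since $\operatorname{dist}(x,Z)\le CN(x)$,
$$\nabla U(x)^TF_ix\le-cU(x)+C\sqrt{U(x)}\,N(x).$$
This is nonpositive when $U\ge aV$, for a large constant $a$.

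Take a smooth convex function $\psi$ with $\psi(r)=2$ for $r\le1$ and $\psi(r)=r$ for $r\ge3$. Put $\Psi(v,u)=v\psi(u/v)$ and $\Psi(0,u)=u$. This function is convex, nondecreasing in each argument, and homogeneous of degree one. It does not depend on $u$ when $u\le v$. Hence $\widetilde V=\Psi(aV,U)$ is convex and satisfies
$$\widetilde V\ge\max\{2aV,U\}\ge c\|\cdot\|^2,\qquad\nabla\widetilde V(x)^TF_ix\le\widetilde V(x)/\tau .$$

The first derivatives of $\Psi$ are bounded, and its second derivatives are $O(1/(u+v))$. Recall that $|\nabla V|^2\le4LV$ on $\mathcal V(L)$. The chain rule then shows that $\nabla\widetilde V$ is $C(1+\Lambda_N(\tau))$-Lipschitz. Finally, $\Lambda_N(\tau)\ge c$ because $N\ne0$. ∎

**Theorem 3.** Under Assumption 3,
$$\kappa_{\rm c}\asymp H\ell(H),\qquad\kappa\asymp\kappa_\infty\asymp H^2\ell(H).$$

*Proof.* Put $g=\max_i\|G_i\|$. Run a test with lags below $\tau$ in both the discounted and undiscounted systems, using the same convex weights. Variation of constants shows that the outputs $y^\gamma,y^1$ satisfy
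$$\mathbb E\|y^\gamma-y^1\|^2\le(g\tau/H)^2\Lambda(\tau)\sum_i\mathbb E|u_i|^2.\tag{14}$$

*Upper bounds.* By (14) and Assumption 3, the constant $(1+g)^2e^{-2dj}\Lambda(H)$ is valid on $[jH,(j+1)H)$ for the discounted family. Lemmas 1, 2 and 8 show that
$$C\ell(H)(2+t/H)^2e^{-2dt/H}$$
belongs to $\mathcal L$. Insert it into the three formulas, with $\lambda=d/H$.

*Lower bounds.* Let $L\in\mathcal L$, and put $\tau=\eta H$ for a small constant $\eta$. By (14), the profile $\widetilde L=2L+18g^2\eta^2\Lambda(3\tau)$ is valid on $[0,3\tau)$ for the undiscounted family.

Fix $r\in[0,2\tau]$ and $\epsilon>0$. To a test with output $y$, append a switching segment $\Phi\in\mathcal R_r$ chosen so that $\|\Phi y\|\ge N(y)-\epsilon\|y\|$. By compactness of the unit sphere, finitely many segments suffice, so the result is again a test. Letting $\epsilon\to0$ shows that $\widetilde L(\cdot+r)$ is valid for $N$ on $[0,\tau)$.

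Take the harmonic mean over $r\in[0,2\tau]$. Lemma 2 and the power mean inequality give
$$\Lambda_N(\tau)\le\frac{2\tau}{\int_\tau^{2\tau}\widetilde L^{-1}dt}\le2\Big(\frac1\tau\int_\tau^{2\tau}\sqrt{\widetilde L}\,dt\Big)^2 .$$
Therefore
$$\sqrt{\Lambda_N(\tau)}\le\frac2\tau\int_\tau^{2\tau}\sqrt L\,dt+6g\eta\sqrt{\Lambda(3\tau)} .$$
Since $\Lambda(3\tau)\le C\Lambda_N(\tau)$, the last term can be absorbed by fixing $\eta$ small. Also $\ell(H)\le C\lceil1/\eta\rceil\Lambda_N(\tau)$. Thus
$$\int_\tau^{2\tau}\sqrt L\,dt\ge cH\sqrt{\ell(H)}.$$
This bounds $\kappa$, and the Cauchy–Schwarz inequality bounds $\kappa_{\rm c}$. Lastly, $\kappa_\infty\ge\kappa$. ∎

**Corollary 1.** Under Assumption 3, $cH^2\le\kappa\le CH^3$. Moreover, $\kappa=O(H^2)$ if and only if, for some finite $L$, there is $V\in\mathcal V(L)$ with $V\ge\|\cdot\|^2$ and $\nabla V(x)^TF_ix\le0$ for all $x,i$.

*Proof.* The bounds follow from those on $\ell$. Such a function $V$ keeps $\ell$ bounded. Conversely, if $\ell$ is bounded, apply the Arzelà–Ascoli theorem to feasible functions and their gradients as $H\to\infty$. ∎

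### B. Markov modes

The next lower bounds need only i.i.d. noise. Let $\kappa_{\rm G}\le\kappa$ denote $\liminf_TT\inf_\alpha\mathcal E_T$ when the noise is restricted to be i.i.d. $\mathcal N(0,I/n)$.

**Lemma 9.** Use the maximum norm. Let $M^\pm\in\mathcal M$, put $\Phi^\pm=e^{M^\pm}$, and let $p_0$ be a probability vector. Define
$$p_{r+1}=\tfrac12(\Phi^++\Phi^-)^Tp_r,\qquad\Delta_r=\tfrac12(\Phi^+-\Phi^-)^Tp_r .$$
If $|\Delta_r|\ge\delta>0$ for $0\le r<R$, then $\kappa_{\rm G}\ge c\delta^2R^3$. Here $c$ depends only on $n$ and a bound on $|M^\pm|$.

*Proof.* Consider a sequence of schedules with error $O(1/T)$. By Lemma 6, their total length eventually exceeds $R+1$, and the squared steps with lag below $R+1$ sum to $O(1/T)$. Let group $r$ consist of the $m_r$ steps with lag in $[r,r+1)$.

Start from zero and use $M^+$ through the end of group $R$. For $r=R-1,\ldots,0$, let $S_r$ be the response at the end of group $r+1$ to that group's noise alone. In group $r$, use the matrix indexed by $\sigma_r=\operatorname{sign}(\Delta_r^TS_r)$.

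Given the history before group $r+1$, the vector $S_r$ is centered Gaussian with covariance at least $(c/m_{r+1})I$. Thus $\sigma_r$ is a fair sign independent of that history. The noise in group $0$ and the noise before group $R$ contribute zero to $\mathbb Ex_T$. The products over each group tend to $\Phi^\pm$. Averaging over the later signs therefore gives
$$\mathbb E\,p_0^Tx_T=\sum_{r<R}\mathbb E|\Delta_r^TS_r|+o(T^{-1/2})\ge c\delta\sum_{r=1}^Rm_r^{-1/2}+o(T^{-1/2}).$$
Since $\sum m_r\le T$, the last sum is at least $R^{3/2}T^{-1/2}$. ∎

A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums.

**Theorem 4.** Let Assumption 3 hold in the maximum norm, and suppose every $F_i$ is a generator.

1. If the $F_i$ have no common stationary distribution, then $\kappa\asymp\kappa_{\rm G}\asymp H^3$.
2. If they have a strictly positive common stationary distribution, then $\kappa\asymp H^2$.

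If $\sum_iF_i$ is irreducible, exactly one of these cases holds.

*Proof.* In case 2), let $\nu$ be the distribution and put $V(z)=\sum_a\nu(a)z(a)^2$. Then
$$\nabla V(z)^TF_iz=-\sum_{a\ne b}\nu(a)F_i(a,b)\big(z(a)-z(b)\big)^2\le0,$$
so Corollary 1 applies to a multiple of $V$. Under irreducibility, any common stationary distribution is strictly positive.

In case 1), let $F^+$ be the average of the $F_i$. Each recurrent class $\mathcal C$ of $F^+$ is closed for every $F_i$. Its stationary law $\nu_{\mathcal C}$ is not stationary for all of them. A generic convex combination $F^-$ therefore has $\nu_{\mathcal C}^TF^-\ne0$ for every $\mathcal C$. These vectors have disjoint supports, so $F^+$ and $F^-$ have no common stationary law.

Let $p_0$ be stationary for $\frac12(e^{F^+}+e^{F^-})$. If $p_0^Te^{F^+}=p_0^Te^{F^-}$, both sides equal $p_0^T$. Since $e^{tF^\pm}$ converge as $t\to\infty$, the law $p_0$ would then be stationary for both generators. Hence $(e^{F^+}-e^{F^-})^Tp_0\ne0$.

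Take the corresponding discounted matrices as $M^\pm$. Then $|\Phi^\pm-e^{F^\pm}|\le C/H$ and $|p_r-p_0|\le Cr/H$. Thus $|\Delta_r|\ge c$ for $r\le\eta H$, with $\eta$ small and $H$ large. Lemma 9 and Corollary 1 complete the proof. ∎

**Corollary 2.** Fix a Markov decision process. Let the sampling matrix $D$ range over a nonempty finite set of positive diagonal matrices. Then $\kappa_{\rm c}\asymp H^2$ and $\kappa\asymp\kappa_{\rm G}\asymp H^3$ for each of the following families:

1. the Q-learning modes (3), if every state has at least two actions;
2. the policy evaluation modes $D(\gamma P^\pi-I)$, if the state transition matrix $P^\pi$ is irreducible and two of the matrices $D$ are not proportional.

*Proof.* A stationary law of $D(P\Pi^\pi-I)$ is supported on the pairs $(s,\pi(s))$. Two policies that differ at every state therefore have none in common. The stationary law of $D(P^\pi-I)$ is proportional to $D^{-1}\nu$, where $\nu$ is stationary for $P^\pi$. Apply Theorems 3 and 4. ∎

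With a single $D$, irreducible policy evaluation has $\kappa\asymp H^2$. State-dependent sampling alone can thus cost a factor $H$ in the worst case, without any maximization. Case 1) covers $\varepsilon$-greedy actions with i.i.d. sampled states.

### C. Fractional exponents

For an integer $q\ge2$ and $\theta\in[0,1]$, define a $q\times q$ matrix by
$$(F(\theta)z)(a)=\theta\big(z(a+1)-z(a)\big)+z(0)-z(a),\qquad0\le a<q,$$
with $z(q):=0$. The associated chain advances at rate $\theta$, returns to $0$ at rate $1$, and is killed on reaching $q$. Since $F(0)\mathbf 1=0$, the two modes $F(0)-I/H$ and $F(1)-I/H$ satisfy Assumption 3 in the maximum norm.

**Theorem 5.** For these two modes, $\kappa\asymp\kappa_{\rm G}\asymp H^{3-2/q}$.

*Proof.* The Appendix proves $\Lambda(\tau)\le C\tau^{1-2/q}$ for $\tau\ge1$. Lemma 8 and Theorem 3 then give the upper bound.

For the lower bound, put $\delta=H^{-1/q}/10$. Start the undiscounted chain at $0$, under any signal $\theta(t)\le\delta$. Its law satisfies
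$$\dot p(a)=\theta p(a-1)-(1+\theta)p(a),\qquad a\ge1,$$
so $p(a)\le\delta^a$. The mass killed by time $H$ is at most $H\delta^q\le1/100$. Hence $p(0)-p(1)\ge1/2$ up to that time.

From any such law at a time at most $H-1$, compare $\theta=\delta$ with $\theta=0$ over one time unit. The difference $b$ between the two values of $p(1)$ satisfies $\dot b\ge\delta/2-b$, and so reaches $\delta/4$.

Apply Lemma 9 with $M^+=F(\delta)-I/H$, $M^-=F(0)-I/H$, and $p_0$ concentrated at $0$. We have $|\Delta_r|\ge\delta/(8e)$ for $r<\lfloor H\rfloor$. Thus $\kappa_{\rm G}\ge c\delta^2H^3$. ∎

## V. Comparative Analysis

Table I lists the horizon dependence of the sample complexity of Q-learning. Our entry includes the noise bound $9H^2$ from Remark 1.

**Table I.** Scope of several results; logarithmic factors are omitted.

| Work | Structure used | Horizon factor | Matching lower bound |
|---|---|---|---|
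| Lee [7] | comparison systems | $H^6$ | none |
| Chen et al. [3] | contraction | $H^5$ | none |
| Li et al. [4] | Bellman variance | $H^4$ | one MDP; constant or rescaled linear steps |
| This paper | modes and noise second moment | $H^5$, asymptotically | every MDP with two actions per state; all deterministic steps; worst-case switching and noise |

The last row does not improve on [4], which uses more information about the sampling noise. It shows that such extra information is necessary. On every MDP with at least two actions, the modes and the second-moment bound of [7] yield exactly the order $H^5$. Likewise, the constant step-size error $\sqrt\alpha H^{5/2}$ of [7] can be reduced to $\sqrt\alpha H^2$ with that information, and no further.

The main difference from earlier work is the converse. Smooth Lyapunov functions are a standard sufficient tool. Theorems 1 and 2 show that they determine the worst-case error exactly, for each family of modes.

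## VI. Conclusion

Under noise-dependent switching, smooth convex Lyapunov functions replace autocorrelation propagation without loss. Their smoothness determines the worst-case final iteration error and, for exponentially stable families, the best achievable constants over deterministic step-sizes. Under Assumption 3, a single Lyapunov inequality determines the horizon dependence, whose exponent need not be an integer. Exact constants for a prescribed noise law, averaged iterates, and Markovian noise are not treated here.

## Appendix

We prove $\Lambda(\tau)\le C\tau^{1-2/q}$, $\tau\ge1$, for the family in Theorem 5. For a vector $p$, write $m(p)=\sum_ap(a)$ and $z(p)=\sum_{a\ge1}p(a)$.

*A deterministic estimate.* Let $p(t)$ be the law of the chain from any initial state, under any signal $\theta(t)\in[0,1]$. We claim that
$$\int_0^\tau\theta(t)z(p(t))\,dt\le C\tau^{1-2/q}.\tag{15}$$

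Put $\Theta_j=\int_j^{j+1}\theta\,dt$ and $\mu_j=m(p(j))$. The chain is killed during $[j,j+1]$ if its advance clock rings $q$ times and its return clock does not ring. This event has probability at least $e^{-2}\Theta_j^q/q!$. Hence $\sum_j\mu_j\Theta_j^q\le C$.

Next, $\dot z\le\theta m-z$. The killing rate is at most one, so $\mu_i\le\sqrt{\mu_i\mu_j}\,e^{(j-i)/2}$ for $i\le j$. Consequently,
$$\int_0^\tau\theta z\,dt\le1+\sum_{i\le j\le\tau}e^{1-(j-i)}\mu_i\Theta_i\Theta_j\le1+C\sum_{j\le\tau}\mu_j\Theta_j^2 .$$
Hölder's inequality proves (15).

*The bound for tests.* Take a test with lags below $\tau$, and write $M(t)=F(\theta(t))$. Fix a coordinate $a$, with unit vector $e_a$, and a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le1$. Put
$$p(t)=\Phi(t)^Te_a,\qquad\bar p_i(t)=\mathbb E[\zeta p(t)|\mathcal G_i],\qquad\Delta_i=\bar p_i(s_i)-\bar p_{i-1}(s_i).$$
Then
$$\mathbb E[\zeta y(a)]=\sum_i\mathbb E[\Delta_i^Tu_i].\tag{16}$$

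Consider the positive definite quadratic form $W(p)=m(p)^2+\sum_{b\ge1}p(b)^2$. Orthogonality gives
$$\mathbb EW(\Delta_i)=\mathbb EW(\bar p_i(s_i))-\mathbb EW(\bar p_{i-1}(s_i)).$$
On $[s_{i+1},s_i]$, the nonnegative vector $\bar p_i$ solves $\dot p=F(\theta)^Tp$, because $\theta$ is $\mathcal G_i$-measurable there. Along this equation, $\dot W\le2\theta mz$. Also $\mathbb EW(\bar p_J(0))\le2$. Telescoping yields
$$\sum_i\mathbb EW(\Delta_i)\le2+2\sum_i\int_{s_{i+1}}^{s_i}\mathbb E[\theta\,m(\bar p_i)z(\bar p_i)]\,dt .$$

Let $\zeta^*=\max_i\mathbb E[\zeta|\mathcal G_i]$. The integrand equals $\mathbb E[\theta\,m(\bar p_i)\,\zeta z(p)]$, which is at most $\mathbb E[\zeta^*\zeta\,\theta z(p)]$. Doob's inequality gives $\mathbb E[\zeta^*\zeta]\le2$. Applying (15) on each sample path, we obtain
$$\sum_i\mathbb E|\Delta_i|^2\le C\tau^{1-2/q}.$$

Apply the Cauchy–Schwarz inequality to (16), with $\zeta$ the normalized positive and negative parts of $y(a)$ in turn. Summing over coordinates gives $\mathbb E\|y\|^2\le C\tau^{1-2/q}\sum_i\mathbb E|u_i|^2$. ∎
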